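# Decentralized Newton Method with Vector-Sized Messages on Large Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Newton methods depend only logarithmically on conditioning, but they pay for this by exchanging $d\times d$ Hessians. We show that a large network can avoid this cost. We consider $m$ nodes with convex objectives on a time-varying network that satisfies the usual contraction condition. The graphs are unknown to the nodes and independent of their random choices. We compute a regularized Newton step, with high probability, in the time of polylogarithmically many consensus procedures. Messages have $\tilde O(d(1+\rho)+d^2/\sqrt m)$ bits, where $\rho$ is the largest leverage of a node and is at most the largest rank of a local Hessian. For Lipschitz gradients and Hessians, this gives an $\varepsilon$-solution in $\tilde O(\varepsilon^{-2/7})$ consensus times. For generalized linear models with randomly placed samples, $\tilde O(d)$-bit messages suffice when $m\ge d^2$, or when $m\ge d^{6/5}$ if the graphs are known in advance. We also prove that a Newton step in polylogarithmically many rounds requires the term $d\rho$ on bounded-degree networks, and requires $\tilde\Omega(d^2)$-bit messages if the nodes only compute global sums.

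## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where the convex function $f_i$ is known only to node $i$ and the communication graph changes from round to round. One consensus procedure takes $\tilde O(\tau/\lambda)$ rounds (Assumption 2). We write $Q=L_2R^3/\varepsilon$, where $L_2$ is the Lipschitz constant of $\nabla^2f$ and $R$ bounds the initial distance to a minimizer.

**First order methods.** Gradient methods send $d$ numbers per round. On time-varying networks, the number of consensus times they need grows as the square root of the condition number [2].

**Decentralized Newton.** Agafonov et al. [1] run consensus on iterates, gradients and Hessians. They solve convex problems in $\tilde O(Q^{1/2}\tau/\lambda)$ rounds, with the gradient Lipschitz constant inside the logarithm. Their messages contain $d^2$ numbers, which they identify as the main limitation of the approach. The method of [5] also exchanges Hessian information. The methods of [3, 4] avoid this, but their complexity is polynomial in the dissimilarity of the local Hessians or in the gradient Lipschitz constant.

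**Reducing Hessian traffic.** Compression [6, 7] and lazy updates [8] reduce the traffic, but some machine still receives and inverts a $d\times d$ matrix. Row sampling gives small total communication for regression [9, 10], but a coordinator collects the whole sample.

For generalized linear models (GLMs) with $\ell$ samples per node, [1, Section V] suggests sending the features to the neighbors once, and afterwards sending only second derivatives of the losses. However, the output of consensus involves every node. Rebuilding it in this way requires the features and coefficients of all $m\ell$ samples.

**Sharing the Hessian among the nodes is nontrivial.** A large network has enough memory and bandwidth to keep a matrix with one row per node. On a static network one could then use routing and parallel linear algebra [11, 12]. On an unknown time-varying network there are no routes: a node cannot cheaply reach a chosen node, or even return a reply.

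The birthday paradox lets two items meet if each is copied to about $\sqrt m$ random nodes [13, 14]. This does not iterate directly. The number of copies of an output is proportional to the product of the numbers of copies of its inputs, so fluctuations compound. Correcting them by global counting would take one counter per matrix entry, which is again a message of size $d^2$.

**Our contribution.** We give a matrix multiplication procedure for such networks that needs only one counter per *row*, and we build a Newton method on it.

| Method | Rounds $/\,(\tau/\lambda)$ | Message size |
|---|---|---|
| Accelerated gradient with consensus | $(L_1R^2/\varepsilon)^{1/2}$ | $d$ |
| Decentralized Cubic Newton [1] | $Q^{1/2}$ | $d^2$ |
| This paper, general | $Q^{2/7}$ | $d(1+\rho)+d^2/\sqrt m$ |
| This paper, GLM with randomly placed samples, $m\ge d^2$ | $Q^{2/7}$ | $d$ |

*Table 1. Convex problems on time-varying networks, up to logarithmic factors. The leverage $\rho$ is defined in (3).*

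- Theorem 1 computes a Newton step in $\tilde O(\tau/\lambda)$ rounds with the message size in the third row. No similarity between the nodes is assumed. The *average* message has $\tilde O(d+d^2/\sqrt m)$ bits whatever $\rho$ is. Theorem 2 improves the dependence on $m$ when the graphs are known.
- Theorem 3 reaches the iteration count $Q^{2/7}$, which is optimal for a second-order oracle in high dimension [22]. It does not need the bounded-iterates assumption used for acceleration in [1].
- Corollary 1 removes $\rho$ for GLMs, after one random redistribution of the samples.
- Theorem 4 gives lower bounds for arbitrary randomized algorithms. On bounded-degree expanders with $m\ge d^2$, they match our message size for the Newton step up to logarithms.

**Organization.** Section II describes the model. Section III computes the Newton step, and Section IV builds the accelerated method. Section V treats GLMs, and Section VI gives the lower bounds. Proofs are in the Appendix.

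## II. Problem setup and notation

**Assumption 1.** Each $f_i$ is convex and twice differentiable, with an $L_{1,i}$-Lipschitz gradient. The Hessian of $f$ is $L_2$-Lipschitz in the operator norm. A minimizer $x^*$ satisfies $\|x^0-x^*\|\le R$.

One may take for $L_2$ the average of the local constants, as in [1]. The next assumption is the network assumption of [1].

**Assumption 2.** Round $k$ has an undirected graph and a doubly stochastic matrix $W^k\ge0$ supported on its edges and the diagonal. The sequence is fixed before the algorithm starts. For some integer $\tau\ge1$ and some $\lambda\in(0,1)$,
$$\Big\|W^{k+\tau-1}\cdots W^{k}-\tfrac1m\mathbf 1\mathbf 1^\top\Big\|\le1-\lambda\quad\text{for all }k.$$

**Communication.** In each round every node sends one message, which its current neighbors receive. Nodes have identifiers $1,\dots,m$ and private coins. They know the scalar parameters and the current weights on their own edges. Except in Theorem 2, our algorithms know nothing else about the graphs.

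**The Newton step problem.** Fix a parameter $\Gamma\ge\max\{m,d,\tau/\lambda\}$, which we may take larger than any absolute constant. Node $i$ holds $H_i\succeq0$ and $g_i$, with $\|H_i\|,\|g_i\|\le\Gamma$. Let $H$ and $g$ be their averages. Given $\nu\in[1/\Gamma,\Gamma]$, all nodes must output the same vector $s$ with
$$\|s+(H+\nu I)^{-1}g\|\le1/\Gamma.\tag{2}$$

**Leverage.** Define
$$\rho_i=\tfrac1m\operatorname{tr}\big(H_i(H+\nu I)^{-1}\big),\qquad \rho=\max_i\rho_i,\qquad d_\nu=\sum_i\rho_i,\qquad \sigma=1+\rho+\frac{d_\nu}{\sqrt m}.\tag{3}$$
These quantities are nonincreasing in $\nu$, and the effective dimension $d_\nu$ is at most $d$. Since $H_i/m\preceq H+\nu I$, we have $\rho_i\le\operatorname{rank}H_i$. Full-rank Hessians can also have small leverage: $\rho_i\le1$ whenever $H_i\preceq (m/d)H$.

**Conventions.** The notation $\tilde O$ hides powers of $\log\Gamma$, and $\mathrm{poly}$ means $\Gamma^{O(1)}$. A *word* is a fixed-point number of $O(\log\Gamma)$ bits. The letter $C$ denotes a sufficiently large constant. "W.h.p." means with probability at least $1-\Gamma^{-c}$, where $c$ can be made any constant by enlarging the other constants. We take union bounds over $\mathrm{poly}$ many such events without comment.

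## III. Decentralized Newton step

**Network routines.** Put $t_0=\tau\lceil C\lambda^{-1}\log\Gamma\rceil$.

**Lemma 1.** *Every entry of a product of at least $t_0$ consecutive mixing matrices is within $\Gamma^{-C}$ of $1/m$. Each of the following takes $t_0$ rounds with messages of $O(w)$ words.*

- **Sum:** *every node has a vector of $w$ words, and all nodes learn the exact sum.*
- **Flood:** *the nodes have records of total size $w$ words, and all nodes learn all of them.*

The third routine moves packets by random walks. An integer $1\le B\le\mathrm{poly}$, fixed throughout, trades message size against time.

**Lemma 2 (Scatter).** *Suppose the nodes hold packets of at most $w$ words, each with a prescribed number of copies. Suppose each node holds at most $Z_0$ words, and all the copies together occupy at most $mZ_1\le\mathrm{poly}$ words. In $O(Bt_0\log\Gamma)$ rounds the copies can be placed at independent uniformly random nodes, up to an error $\Gamma^{-c}$ in total variation. Moreover, w.h.p.:*

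1. *messages have $O((Z_0+Z_1)/B+w\log\Gamma)$ words, and $O(Z_1)$ words on average over the nodes;*
2. *each node holds $O(Z_0+Z_1+w\log\Gamma)$ words at all times, and $O(Z_1+w\log\Gamma)$ words at the end.*

**Multiplying matrices.** A matrix is *stored* if each row, with its index, is held by exactly one node. If $X$ is stored and all nodes know a vector $v$, then one Sum gives all nodes $Xv$. The same holds for $X^\top v$. The difficult operation is $X\mapsto XX^\top$.

For an integer $n\ge1$ define
$$M(n)=m\lceil 8n/m\rceil,\qquad \theta(n)=\sqrt{8n/M(n)}\le1 .$$
To *spread a group of $P$ packets with target $n$* means the following.

- Each packet gets an independent Poisson number of copies with mean $\theta(n)M(n)/P$.
- The copies are scattered.
- Each node has $M(n)/m$ *slots*, and it puts each arriving copy in a uniformly random slot.

Different groups are spread in the same call to Scatter. Put $\Lambda=\lceil C\log^3\Gamma\rceil$.

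> **Algorithm 1: Gram.** Input: a stored matrix $X$ with rows $X_1,\dots,X_N$.
>
> 1. Make a left and a right version of each row. Spread each version, as a group of one packet, with target $\Lambda$. A slot that contains a left $X_a$ and a right $X_c$ creates one packet with *label* $a$ and content $\{(c,\langle X_a,X_c\rangle)\}$.
> 2. For $h=0,1,\dots,\lceil C\log\Gamma\rceil$:
>    - Count the packets of each label by one Sum.
>    - Spread the packets of each label, as a group, with target $n_h=\Lambda\lceil N/2^h\rceil$.
>    - If a slot contains exactly two copies with label $a$, replace them by one packet with label $a$ whose content is the union of theirs. Discard all other copies.
> 3. Flood the labels and locations of the remaining packets, and keep one packet for each label.

The key point is that *any* two packets with the same label may merge. Only the total for each label then needs global control, which costs $N$ counters. Within a label, the fraction $p$ of packets that contain a given entry moves to about $2p-p^2$. This map does not amplify relative errors.

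**Lemma 3.** *Let $X$ be stored with at most $r$ rows per node. Let it have $N\le w\le\mathrm{poly}$ rows of at most $w$ words each, and put $Z=1+r+N/\sqrt m$. W.h.p. Algorithm 1 stores $XX^\top$ exactly, with $\tilde O(1+N/\sqrt m)$ rows per node. It uses $O(Bt_0\log^2\Gamma)$ rounds, messages of $\tilde O(w(1+Z/B))$ words, and $\tilde O(wZ)$ words of memory per node. The average message has $\tilde O(w(1+N/\sqrt m))$ words.*

**The method.** We combine Algorithm 1 with three known tools: leverage score sampling [15], a decreasing sequence of regularizers [16], and inversion by repeated squaring [17].

Dividing the data by $\Gamma$ and replacing $\Gamma$ by $\Gamma^2$, we may assume $\|H_i\|,\|g_i\|,\nu\le1$. Node $i$ writes $H_i/m=\sum_{u\in U_i}uu^\top$ with $|U_i|\le\Gamma$. For a GLM, the vectors $u$ are rescaled feature vectors. The inputs to Sum and Gram are rounded entrywise to multiples of a sufficiently small $\zeta=1/\mathrm{poly}$.

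> **Algorithm 2: Newton step.** Put $J=\lceil\log_2(1/\nu)\rceil$, $J'=\lceil2\log_2\Gamma\rceil$ and $\nu_t=2^{J-t}\nu$. Let $S_0$ have no rows.
>
> For $t=0,\dots,J$:
>
> 1. Using Gram, store $E_0=I-(S_tS_t^\top+\nu_tI)/8$ and $E_{j+1}=E_jE_j^\top$ for $j<J'$. The nodes can now apply
> $$P_t=\nu_t^{-1}\Big(I-\tfrac18S_t^\top\prod_{j<J'}(I+E_j)\,S_t\Big)$$
> to a common vector by $O(\log\Gamma)$ Sums. If $t=J$, leave the loop.
> 2. For $l=1,\dots,\lceil C\log\Gamma\rceil$, node 1 floods random sign vectors $e_l,e_l'$, and the nodes compute $z_l=P_t(S_t^\top e_l+\sqrt{\nu_t}\,e_l')$.
> 3. For $u\in U_i$, node $i$ sets $\hat\kappa_u=6\operatorname{mean}_l\langle u,z_l\rangle^2+\Gamma^{-2}$. It selects $u$ independently with probability $p_u=\min\{1,C\hat\kappa_u\log\Gamma\}$. The selected vectors $u/\sqrt{p_u}$, numbered by one Flood, are the rows of $S_{t+1}$.
>
> Starting from $s=0$, repeat $s\leftarrow s-\frac12P_J\big((H+\nu I)s+g\big)$ for $\lceil C\log\Gamma\rceil$ steps. Each residual costs one Sum.

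**Theorem 1.** *Under Assumption 2, w.h.p. Algorithm 2 solves (2) using*
$$O\Big(B\,\frac\tau\lambda\log^5\Gamma\Big)\ \text{rounds}\qquad\text{and messages of}\qquad\tilde O\big(d(1+\sigma/B)\big)\ \text{bits}.$$
*Each node needs $\tilde O(d\sigma)$ bits of memory besides its input and the factorization of that input. The average message has $\tilde O(d(1+d_\nu/\sqrt m))$ bits.*

The choice $B=1$ gives polylogarithmically many consensus times. The choice $B=\lceil\sigma\rceil$ gives vector-sized messages for every $m$.

When the graphs are known, as for a given static network, Algorithm 1 can be replaced by routing and fast matrix multiplication, in the spirit of [11, 12].

**Theorem 2.** *If the nodes know the matrices $W^k$ in advance, the bounds on rounds and maximum message size in Theorem 1 also hold with $\sigma$ replaced by $1+\rho+d/m^{5/6}$.*

## IV. Accelerated Decentralized Newton

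The outer method is Monteiro–Svaiter acceleration [19], with the damping of [20] and a prescribed regularization schedule in the spirit of [21]. It uses only regularized Newton steps.

Assume $\varepsilon\le L_2R^3$. Replacing $f$ by $f(x^0+Rx)/(L_2R^3)$, we may take $x^0=0$, $L_2=R=1$ and $\varepsilon=1/Q$.

We round to a randomly shifted grid, as in [23]. Put $[u]=\omega\lfloor(u+\vartheta\mathbf 1)/\omega\rfloor$ coordinatewise. Here $\omega=1/\mathrm{poly}$ is small, and node 1 draws and floods a fresh shift $\vartheta\in[0,\omega)$ for each rounding. This rounding makes the trajectory, w.h.p., independent of how $f$ is divided among the nodes. Write
$$s(y,\nu)=\big[-(\nabla^2f(y)+\nu I)^{-1}\nabla f(y)\big].$$
The nodes obtain $s(y,\nu)$ by rounding the output of Algorithm 2, and $[\nabla f(z)]$ by rounding the output of Sum.

> **Algorithm 3.** Set $v=0$, $x=s(0,1)$ and $A=1$. While $A<2Q$:
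>
> 1. Put $\underline\nu=A^{-3/7}$. Let $a>0$ solve $\underline\nu a^2=A+a$, and put $y=(Ax+av)/(A+a)$.
> 2. Let $\nu$ be the first of $\underline\nu,2\underline\nu,4\underline\nu,\dots$ for which $s=s(y,\nu)$ satisfies $\|s\|\le\nu$. Put $z=y+s$ and $\gamma=\underline\nu/\nu$.
> 3. Update
> $$x\leftarrow\frac{(1-\gamma)Ax+\gamma(A+a)z}{A+\gamma a},\qquad v\leftarrow v-\gamma a[\nabla f(z)],\qquad A\leftarrow A+\gamma a .$$

In the original units, let $\bar\sigma$ be the supremum over $x$ of $\sigma$ for $H_i=\nabla^2f_i(x)$ and $\nu=L_2R(2Q)^{-3/7}$. For a failure probability $\delta$, take
$$\Gamma=C+m+d+\frac\tau\lambda+Q+\frac1\delta+\sum_i\Big(\frac{L_{1,i}}{L_2R}+\frac{\|\nabla f_i(x^0)\|}{L_2R^2}\Big).\tag{4}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $Q\ge1$. With probability at least $1-\delta$, all nodes output the same $x$ with $f(x)-f(x^*)\le\varepsilon$, using*
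$$\tilde O\Big(B\,\frac\tau\lambda\Big(\frac{L_2R^3}{\varepsilon}\Big)^{2/7}\Big)\ \text{rounds}\qquad\text{and messages of}\qquad\tilde O\big(d(1+\bar\sigma/B)\big)\ \text{bits}.$$
*If $f$ is $\mu$-strongly convex, restarts give $\tilde O\big(B\frac\tau\lambda(1+L_2R/\mu)^{2/7}\big)$ rounds. In that case $\bar\sigma$ is evaluated at $\nu=0$, and $L_2R/\mu$ is added to $\Gamma$.*

## V. Implementation for Generalized Linear Models

Let $f(x)=\frac1m\sum_{j=1}^{m\ell}\varphi_j(a_j^\top x)$, where each term is convex, twice differentiable and has a Lipschitz gradient. Each $f_i$ is the sum of the terms held by node $i$. In (4), let the sum run over the individual terms, and add $m\ell$ to $\Gamma$.

If every node has $\ell$ samples, then $\rho\le\ell$. Random placement removes the dependence on $\ell$, with no assumption on the distribution of the features.

**Corollary 1.** *Under the hypotheses of Theorem 3, let each sample be held by an independent uniformly random node. Then Theorem 3 holds with $\bar\sigma$ replaced by $1+d/\sqrt m$, or by $1+d/m^{5/6}$ if the graphs are known in advance. In particular, for $m\ge d^2$, or respectively $m\ge d^{6/5}$, an $\varepsilon$-solution takes*
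$$\tilde O\big(Q^{2/7}\tau/\lambda\big)\ \text{rounds with messages of }\tilde O(d)\text{ bits}.$$
*Suppose instead that the samples are placed arbitrarily, $\ell$ per node, and each is described by $O(d)$ words. Then the same conclusion holds after $\tilde O(\ell\tau/\lambda)$ preliminary rounds with $\tilde O(d)$-bit messages.*

For $m\ge d^2$, a node keeps only its samples and $\tilde O(1)$ vectors. No node forms or inverts a $d\times d$ matrix.

## VI. Lower bounds

The next result allows shared and private randomness, unlimited local computation, and full knowledge of the graphs.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$, all $m\ge2$ and all $\Gamma\ge md^3$.*

*(a) Let $k$ be an integer with $d/m\le k\le d/2$. Suppose some node has at most $\Delta$ neighbors in every round. An algorithm with $T$ rounds and $b$-bit messages that solves (2) with probability at least $2/3$ whenever all $\operatorname{rank}H_i\le k$ must have*
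$$b\ge\frac{c\,dk}{\Delta\,T^2\log(2T)}.$$

*(b) Let $m\ge d$. Suppose the nodes communicate only through $T$ exact global sums of $b$-bit integer vectors. An algorithm that solves (2) with probability at least $2/3$ whenever all $\operatorname{rank}H_i\le1$ must have*
$$b\ge\frac{c\,d^2}{T^2\log(2T)\log m}.$$

Consider a bounded-degree expander, so that $\tau/\lambda=O(1)$, and allow polylogarithmically many rounds. For $m\ge d^2$, Theorems 1 and 4(a) show that the least message size for inputs with $\rho\le k$ is $\tilde\Theta(dk)$. For known graphs this holds already for $m\ge d^{6/5}$.

Part (b) shows that global averaging alone cannot give Theorem 1, even with one sample per node.

The hard instance is a version of the null vector problem of [24]. The use of Radon transforms in communication lower bounds goes back to [25].

## VII. Conclusion and Discussion

On a sufficiently large network where no node has large leverage, a Newton step costs as much communication as a gradient step, up to logarithms. This holds even when the graphs change unpredictably.

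The result has limitations. The logarithmic factors are large, rescaled feature vectors leave their owners, and the graphs may not react to the algorithm's coins. For unknown graphs and $m<d^2$, we have not determined whether the term $d^2/\sqrt m$ is necessary. Theorem 4(a) gives only $d^2/m$.

## Appendix: Proofs

We often use the following form of Chernoff's bound.

**(Ch)** A sum of independent variables in $[0,w]$ with mean at most $\mu$ is at most $2\mu+O(w\log\Gamma)$ w.h.p.

### A. Proofs for the Newton step

**Proof of Lemma 1.** By Assumption 2 and double stochasticity, a product $\Pi$ of at least $t_0$ consecutive matrices satisfies
$$\|\Pi-\tfrac1m\mathbf 1\mathbf 1^\top\|\le(1-\lambda)^{t_0/\tau}\le\Gamma^{-C}.$$

For Sum, run consensus for $t_0$ rounds and round the transmitted values to precision $\Gamma^{-C}$. Stochastic matrices do not increase the maximum norm, so rounding contributes at most $t_0\Gamma^{-C}$. For large $C$, the output multiplied by $m$ differs from the true sum by less than half a unit of the input grid. Rounding to that grid recovers the sum.

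For Flood, each node repeats all the records it knows. Since $\Pi_{ij}>0$, there is a time-respecting path from every $j$ to every $i$. ∎

**Proof of Lemma 2.** Give each packet a counter equal to its number of copies, and delete it if the counter is zero. Perform $O(\log\Gamma)$ stages, each as follows.

First, every packet with counter $n\ge2$ splits into two, with counters $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Each packet then picks one of $B$ consecutive periods of $t_0$ rounds uniformly at random. During its period it walks independently, moving from $j$ to $i$ in round $k$ with probability $W^k_{ij}$.

In the last stage all counters equal one. Lemma 1 then gives the claim on the final positions.

The packets never occupy more than $O(mZ_1)$ words in total, which bounds the average message. At the end of a stage each packet is at a given node with probability at most $2/m$. By (Ch), all loads are then $O(Z_1+w\log\Gamma)$. So every stage starts, after splitting, with loads at most $Z_*=O(Z_0+Z_1+w\log\Gamma)$.

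Consider any moment in a period, and let $\Pi$ be the product of the mixing matrices since that period began. The expected size of the walking packets at node $i$ is at most $\sum_j\Pi_{ij}Z_*/B=Z_*/B$. By (Ch), their size is $O(Z_*/B+w\log\Gamma)$. Only walking packets are transmitted. Every other packet at the node belongs to its initial or final load for the stage. ∎

**Proof of Lemma 3.** By Lemma 2 and coupling, we may assume that scattered copies land at exactly uniform independent nodes. Suppose a group of $P$ packets is spread with target $n\ge\Lambda$, and write $\theta=\theta(n)$ and $M=M(n)$. By Poisson splitting, the numbers of copies of the various packets in the various slots are independent Poisson variables with mean $\theta/P$. The total number of copies is w.h.p.
$$O(\theta M)=O\big(\sqrt{n(m+n)}\big)=O(n\sqrt m).\tag{5}$$

*Step 1.* For each pair $(a,c)$, the number of slots that create its packet is binomial with mean $\mu=M(1-e^{-\theta})^2\in[3\Lambda,8\Lambda]$. W.h.p. all these numbers lie in $[\mu/2,2\mu]$.

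Fix $(a,c)$. Let $p_h$ be the fraction of packets with label $a$ that contain entry $c$ at the start of iteration $h$. We have shown that $p_0\ge1/(4N)$.

*One iteration of Step 2.* Each slot, independently, receives exactly two copies with label $a$ with probability $\theta^2e^{-\theta}/2$. The expected number of new packets is therefore between $4n_h/e$ and $4n_h$. W.h.p. their number $n$ lies in $[n_h,5n_h]$.

Given the set of slots that produce these packets, the packets are independent. Each is the union of two independent uniform draws from the old group. Hence, given the past and $n$,
$$n\,p_{h+1}\sim\operatorname{Binomial}(n,\;2p_h-p_h^2).\tag{6}$$

*Growth.* Put $h_1=\lceil\log_2N\rceil+6$ and $\eta=1/(20h_1)$. We show by induction that w.h.p., for $h\le h_1$,
$$\frac1{p_h}\le4N\Big(\frac{1+\eta}2\Big)^h+\frac{1+\eta}{1-\eta}\le5N2^{-h}+1.02 .\tag{7}$$
This holds for $h=0$. If it holds for $h$, the mean in (6) is at least $n_hp_h\ge\Lambda/7$. Since $\eta^2\Lambda$ is a large multiple of $\log\Gamma$, the multiplicative Chernoff bound gives w.h.p.
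$$\frac1{p_{h+1}}\le\frac{1+\eta}{p_h(2-p_h)}=\frac{1+\eta}2\Big(\frac1{p_h}+\frac1{2-p_h}\Big)\le\frac{1+\eta}2\Big(\frac1{p_h}+1\Big).$$
This proves (7). In particular, $q_h:=1-p_h$ satisfies $q_{h_1}\le0.1$.

*Completion.* For $h\ge h_1$ we have $n_h=\Lambda$. By (6), the conditional mean of $q_{h+1}$ is $q_h^2$.

Let $G_j$ be the event that, for all $h_1\le h\le h_1+j$, we have $q_h\le0.1$ and the group has between $\Lambda$ and $5\Lambda$ packets. By Hoeffding's inequality and the size bound above, $G_j$ holds w.h.p. By induction, $\mathbb E[q_{h_1+j}\mathbf 1_{G_j}]\le10^{-j}$. On $G_j$, a nonzero $q_{h_1+j}$ is at least $1/(5\Lambda)$. Therefore
$$\Pr(q_{h_1+j}>0,\ G_j)\le5\Lambda\cdot10^{-j}.$$
At the last iteration, $j$ is a large multiple of $\log\Gamma$. A union bound over $(a,c)$ shows that w.h.p. every remaining packet is a complete row of $XX^\top$.

*Resources.* In Step 1, (5) gives $O(\Lambda N\sqrt m)$ copies of rows in total. Lemma 2 applies with $Z_0=O(rw)$ and $Z_1=O(\Lambda Nw/\sqrt m)$. By (Ch), each node receives $\tilde O(1+N/\sqrt m)$ rows. It therefore creates $\tilde O(1+N^2/m)$ packets of $O(1)$ words.

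In iteration $h$, a packet has $O(\min\{2^h,N\})$ words, and $n_h\min\{2^h,N\}\le2\Lambda N$. By (5), Lemma 2 applies with $Z_1=O(\Lambda N^2/\sqrt m)$. Its bound on the final load does not involve $Z_0$, so loads do not accumulate between iterations. The last load is $\tilde O(N+N^2/\sqrt m)$ words, that is, $\tilde O(1+N/\sqrt m)$ complete rows.

The Sums and the Flood carry $\tilde O(N)$ words, and there are $O(\log\Gamma)$ calls to Scatter. ∎

**Proof of Theorem 1.** Put $G_t=S_t^\top S_t+\nu_tI$. We prove by induction that w.h.p.
$$\tfrac12(H+\nu_tI)\preceq G_t\preceq\tfrac32(H+\nu_tI),\tag{8}$$
and that $S_t$ has $N=O((1+d_\nu)\log\Gamma)$ rows, with $O((1+\rho)\log\Gamma)$ at each node. For $t=0$ this holds because $H\preceq I$ and $\nu_0\in[1,2)$. Assume it holds for $t$.

*The operator $P_t$.* Let $E=I-(S_tS_t^\top+\nu_tI)/8$, without rounding. By (8), $0\preceq E\preceq(1-\nu_t/8)I$.

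Gram is exact and rounding is entrywise, so each $E_j$ is symmetric. The errors $\epsilon_j=\|E_j-E^{2^j}\|$ satisfy $\epsilon_0\le N\zeta$ and $\epsilon_{j+1}\le(2+\epsilon_j)\epsilon_j+N\zeta$. For small $\zeta$, this gives $\epsilon_j\le4^jN\zeta\le\mathrm{poly}\cdot\zeta$ for $j\le J'$. Moreover,
$$\tfrac18\prod_{j<J'}(I+E^{2^j})=(S_tS_t^\top+\nu_tI)^{-1}\big(I-E^{2^{J'}}\big),\qquad\|E^{2^{J'}}\|\le e^{-\Gamma/8}.$$
Every partial product of the factors $I+E_j$ has norm at most $3^{J'}=\mathrm{poly}$. By the Woodbury identity, applying $P_t$ to a vector $v$ of norm at most $\mathrm{poly}$ returns $G_t^{-1}v$ with error at most $\mathrm{poly}\cdot(\zeta+e^{-\Gamma/8})$. We can make this smaller than any fixed power of $1/\Gamma$.

*Leverage estimates.* Put $\kappa_u=u^\top(H+\nu_{t+1}I)^{-1}u$. By (8) and $\nu_t=2\nu_{t+1}$,
$$\kappa_u/3\le u^\top G_t^{-1}u\le2\kappa_u .$$
Up to the error just bounded, $\langle u,z_l\rangle$ is the inner product of a random sign vector with $(S_tG_t^{-1}u,\sqrt{\nu_t}\,G_t^{-1}u)$. The latter vector has squared norm $u^\top G_t^{-1}u$. By the Johnson–Lindenstrauss lemma for signs [27], the mean of $C\log\Gamma$ such squared inner products is w.h.p. between $1/2$ and $3/2$ times this value. Hence
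$$\kappa_u\le\hat\kappa_u\le18\kappa_u+2\Gamma^{-2}.$$
There are at most $\Gamma^2$ vectors $u$, and $\sum_{u\in U_i}\kappa_u\le\rho_i$. The bounds on the numbers of selected rows follow from (Ch).

*Sampling.* Let $\tilde u=(H+\nu_{t+1}I)^{-1/2}u$ and
$$Y_u=(\mathbf 1\{u\text{ selected}\}/p_u-1)\,\tilde u\tilde u^\top.$$
These matrices are independent and centered, and $Y_u=0$ if $p_u=1$. With $\beta=1/(C\log\Gamma)$, we have $\|Y_u\|\le\beta$ and $\sum_u\mathbb EY_u^2\preceq\beta\sum_u\tilde u\tilde u^\top\preceq\beta I$. The matrix Bernstein inequality [28] gives
$$\Pr\Big(\Big\|\sum_uY_u\Big\|>\tfrac14\Big)\le2d\,e^{-1/(35\beta)}.$$
This proves (8) for $t+1$, with room to spare for rounding the rows.

*The final iteration.* By (8), the matrix $I-\frac12G_J^{-1}(H+\nu I)$ has norm at most $2/3$ in the norm induced by $H+\nu I$. That norm is within a $\mathrm{poly}$ factor of the Euclidean norm. So $C\log\Gamma$ steps, each with a sufficiently small rounding error, give (2).

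There are $O(\log^2\Gamma)$ calls to Gram, each with $w=\tilde O(d)$ and $Z=\tilde O(\sigma)$. All other communication consists of $O(\log^3\Gamma)$ Sums and Floods of $\tilde O(d)$ words. Lemma 3 gives the stated bounds. ∎

**Proof of Theorem 2.** *Routing.* Suppose each node is the source of at most $h$ words and the destination of at most $h$ words. Send a word from $i$ to $j$ along the walk of Lemma 2, conditioned to be at $j$ after $2t_0$ rounds. The nodes can compute its transition probabilities because they know the matrices.

Let $\Pi$ be the product of the first $t$ matrices, and $\Pi'$ the product of the remaining ones. At time $t$ the word is at node $u$ with probability $\Pi'_{ju}\Pi_{ui}/(\Pi'\Pi)_{ji}$. By Lemma 1, this is at most $3\Pi_{ui}$ for $t\le t_0$, and at most $3\Pi'_{ju}$ for $t\ge t_0$. By double stochasticity, every expected load is at most $3h$. With $B$ random periods, (Ch) gives messages of $O(h/B+\log\Gamma)$ words.

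*Multiplication.* By [18], for some constant $n_0$ there is a bilinear algorithm over $\mathbb Q$ that multiplies $n_0\times n_0$ block matrices with $r_0\le n_0^{2.4}$ block products.

Pad $X$ to a square matrix whose order $w=\tilde O(d)$ is a power of $n_0$. Put $m'=\min\{m,w^{6/5}\}$, and unroll the algorithm $j$ times, where $r_0^j\le m'<r_0^{j+1}$. This gives $2j$ layers of linear operations with bounded fan-in and fan-out. In the middle are $r_0^j$ products of order $w/n_0^j$.

Assign each of these products to its own node, and distribute each layer evenly. Every layer is then a routing problem with
$$h=O(w^2/n_0^{2j})=O(w^2/m'^{5/6})=O(w+w^2/m^{5/6}).$$
Distributing an input with $r$ rows per node adds $O(rw)$ to $h$. Collecting the output rows evenly costs $h=O(w+w^2/m)$. After clearing denominators, all numbers have $O(\log\Gamma)$ bits and the result is exact. Use this procedure in place of Gram in the proof of Theorem 1. ∎

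### B. Proofs for the accelerated method

**Proof of Theorem 3.** We first analyze the *ideal run*, in which $[\cdot]$ is applied to exact values. Each rounding error is at most $\xi=\omega\sqrt d$. Write $f^*=f(x^*)$ and
$$\Phi=A(f(x)-f^*)+\tfrac12\|v-x^*\|^2 .$$

*Initialization.* Let $H=\nabla^2f(0)$, and let $\phi$ be the second-order Taylor polynomial at $0$. The exact first step $s^\circ$ minimizes $\phi+\frac12\|\cdot\|^2$. Since $\|\nabla f(0)+Hx^*\|\le\frac12$, we have $\|s^\circ\|\le\frac32$. Therefore
$$f(s^\circ)\le\phi(s^\circ)+\tfrac12\|s^\circ\|^2\le\phi(x^*)+\tfrac12\le f^*+\tfrac23 .$$
For small $\xi$, we thus start with $\Phi\le5/4$ and $\|x-x^*\|\le3$.

*One iteration.* Put $A'=A+a$ and $\tilde g=[\nabla f(z)]$, and mark updated quantities by $+$. Convexity and the identity $A'z=Ax+av+A's$ give
$$\begin{aligned}A^+(f(x^+)-f^*)&\le(1-\gamma)A(f(x)-f^*)+\gamma A'(f(z)-f^*)\\&\le A(f(x)-f^*)+\gamma\langle\nabla f(z),A's+a(v-x^*)\rangle.\end{aligned}$$
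Expand $\|v^+-x^*\|^2$ and use $\gamma a^2=A'/\nu$. This yields
$$\Phi^+\le\Phi+\frac{\gamma A'}{2\nu}\big(\|\tilde g+\nu s\|^2-\nu^2\|s\|^2\big)+\xi A'\big(\|s\|+\|v-x^*\|\big).$$
Taylor's bound and $\|s\|\le\nu$ give
$$\|\tilde g+\nu s\|\le\tfrac\nu2\|s\|+\xi',\qquad \xi'=(1+\|\nabla^2f(y)\|+\nu)\xi.$$
Consequently,
$$\Phi^+\le\Phi-\tfrac14A'\underline\nu\|s\|^2+\mathrm{err},\qquad\mathrm{err}=A'\xi'^2/\nu+\xi A'\big(\|s\|+\|v-x^*\|\big).\tag{9}$$

*Boundedness.* Let $K=\lceil200Q^{2/7}\rceil$. We claim that after $k\le K$ iterations,
$$\Phi\le\tfrac54+\tfrac k{2K}\qquad\text{and}\qquad\|x-x^*\|\le3+3k.$$
Suppose this holds before an iteration. Then $\|v-x^*\|\le2$, and the quantities $A'$, $1/\underline\nu$, $\|y\|$ and $\|\nabla f(y)\|$ are at most $\mathrm{poly}$. Since $\|s(y,\nu)\|\le\|\nabla f(y)\|/\nu+\xi$, Step 2 ends after $O(\log\Gamma)$ trials, with $\|s\|\le\nu\le\mathrm{poly}$.

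A small enough $\xi=1/\mathrm{poly}$ therefore ensures $\mathrm{err}\le1/(2K)$. As $A'\underline\nu\ge1$ and $\Phi^+\ge0$, (9) gives $\|s\|\le3$. Finally,
$$\|x^+-x^*\|\le\max\{\|x-x^*\|,\|v-x^*\|\}+\|s\|,$$
which proves the claim.

*Counting iterations.* If $\gamma=1$, then $A$ increases by $a\ge A^{5/7}$, so $A^{2/7}$ increases by at least $1/6$. There are at most $6(2Q)^{2/7}+1$ such iterations.

If $\gamma<1$, then $\nu\ge2\underline\nu$ and the trial $\nu/2$ failed. Doubling $\nu$ at most halves the norm of the exact step. Hence $\|s\|\ge\nu/4-2\xi\ge\underline\nu/4$. The negative term in (9) then has size at least
$$A\underline\nu^3/64\ge(2Q)^{-2/7}/64.$$
These terms sum to at most $2$ over the first $K$ iterations, so at most $128(2Q)^{2/7}$ of those iterations have $\gamma<1$.

The two counts add to less than $K$. The method therefore stops, and $f(x)-f^*\le2/A\le1/Q$.

*The distributed run.* Compute each Newton step and each gradient to accuracy $\omega'=\omega/\lceil\Gamma^{C}\rceil$. All local gradients and Hessians along the run are bounded by $\mathrm{poly}$, so Theorem 1 applies with a power of $\Gamma$.

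Draw each shift $\vartheta$ uniformly from the multiples of $\omega'$ in $[0,\omega)$. Let $u$ be the exact vector to be rounded in the ideal run. With probability at least $1-3d\omega'/\omega$, no coordinate of $u+\vartheta\mathbf 1$ is within $\omega'$ of $\omega\mathbb Z$. In that case every $\omega'$-approximation of $u$ rounds to $[u]$.

Thus w.h.p. the distributed run equals the ideal run. It makes $O(Q^{2/7}\log\Gamma)$ calls to Algorithm 2, all with $\nu\ge(2Q)^{-3/7}$. This proves the first claim.

*Strong convexity.* Restart with $R_j=2^{-j}R$ and target accuracy $\min\{\mu R_j^2/8,\,L_2R_j^3\}$. Run $j$ ends within $R_{j+1}$ of $x^*$ and takes $O((1+L_2R/\mu)^{2/7})$ iterations. After $O(\log 2Q)$ runs, the target is at most $\varepsilon$. ∎

**Proof of Corollary 1.** The ideal run depends only on $f$ and the shifts, so it is independent of the placement. Condition on the ideal run, and fix one of its queries $(y,\nu)$.

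Each sample contributes a rank-one term to $\nabla^2f(y)$, with leverage in $[0,1]$. These leverages sum to at most $d$. By (Ch), w.h.p. $\rho\le2d/m+O(\log\Gamma)$ at all queries. The distributed run equals the ideal run w.h.p., so Theorem 1 or Theorem 2 applies to each call with this bound on $\rho$.

For an arbitrary placement, first apply Lemma 2 with one copy of each sample, $Z_0,Z_1=O(\ell d)$ and $B=\ell$. ∎

### C. Proofs for the lower bounds

Integrals over spheres use the uniform probability measure. We need the Busemann–Straus–Grinberg inequality [26], applied to the star-shaped set with radial function $\psi^{1/p}$. It states that, for a bounded Borel function $\psi\ge0$ on $S^{d-1}$ and a uniformly random $p$-dimensional subspace $E$,
$$\mathbb E\Big(\int_{S^{d-1}\cap E}\psi\Big)^d\le\Big(\int_{S^{d-1}}\psi^{d/p}\Big)^p.\tag{10}$$

**Lemma 4.** *Let $d$ be large and $1\le k\le d/2$. Draw $y$ uniformly from $S^{d-1}$. Given $y$, Alice and Bob receive independent uniformly random subspaces $E,F\ni y$, of dimensions $d-k$ and $k$ respectively. They exchange $r$ messages of fixed lengths, with $V$ bits in total. Suppose that with probability at least $1/2$ the transcript specifies a unit vector $z$ with $|\langle z,y\rangle|\ge1/2$. Then*
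$$r\big(V+d\ln(100r)\big)=\Omega(dk).$$

*Proof.* By fixing the coins, we may assume that the protocol is deterministic. A transcript prefix $\pi$ corresponds to an event $\{E\in\mathcal A_\pi,\ F\in\mathcal B_\pi\}$. Put
$$p_\pi=\Pr(E\in\mathcal A_\pi)\Pr(F\in\mathcal B_\pi),$$
$$\alpha_\pi(y)=\frac{\Pr(E\in\mathcal A_\pi\mid y)}{\Pr(E\in\mathcal A_\pi)},\qquad\beta_\pi(y)=\frac{\Pr(F\in\mathcal B_\pi\mid y)}{\Pr(F\in\mathcal B_\pi)}.$$
Prefixes with $p_\pi=0$ have probability zero and are omitted.

After any fixed number of messages, the pair $(\pi,y)$ has density $p_\pi\alpha_\pi(y)\beta_\pi(y)$. The rectangles partition all pairs of subspaces, so $\sum_\pi p_\pi=1$. There are at most $2^V$ prefixes, so concavity gives $\sum_\pi p_\pi^{1-t}\le2^{Vt}$ for $t\in[0,1]$.

Given $E$, the vector $y$ is uniform on $S^{d-1}\cap E$. By Hölder's inequality and (10),
$$\int\alpha_\pi\psi=\mathbb E\Big[\int_{S^{d-1}\cap E}\psi\ \Big|\ E\in\mathcal A_\pi\Big]\le p_\pi^{-1/d}\|\psi\|_{d/(d-k)}.$$
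By duality, $X_\pi:=\alpha_\pi^{d/k}$ satisfies $\int X_\pi\le p_\pi^{-1/k}$. In the same way, $Y_\pi:=\beta_\pi^{d/(d-k)}$ satisfies $\int Y_\pi\le p_\pi^{-1/(d-k)}$.

Since $\alpha_\pi\beta_\pi=X_\pi^{k/d}Y_\pi^{1-k/d}$, for every $\Theta\ge1$ we obtain
$$\Pr(X_\pi>\Theta Y_\pi)\le\Theta^{-1/2}\sum_\pi p_\pi\!\int\! X_\pi\le\Theta^{-1/2}2^{V/k},$$
$$\Pr(Y_\pi>\Theta X_\pi)\le\Theta^{-k/d}\sum_\pi p_\pi\!\int\! Y_\pi\le\Theta^{-k/d}2^{2V/d}.$$
Take $\ln\Theta=2(V+d\ln(100r))/k$. Both bounds are then at most $1/(100r)$. So with probability at least $0.98$, the values $X_\pi(y)$ and $Y_\pi(y)$ are within a factor $\Theta$ of each other after every message.

Both values start at $1$, and each message changes only one of them. On this event their maximum grows by at most a factor $\Theta$ per message, so $\alpha_\pi\beta_\pi\le\Theta^r$ at the end. The set $\{y:|\langle z,y\rangle|\ge1/2\}$ has measure at most $2e^{-d/8}$. Therefore
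$$\tfrac12\le0.02+2\Theta^re^{-d/8},$$
which gives $r\ln\Theta=\Omega(d)$. ∎

**Proof of Theorem 4.** (a) Call the low-degree node node 1.

First take all $H_i=0$, $\nu=1$ and $g_1=0$. Let the other $g_i$ equal a common random point of a $\frac12$-separated subset of $S^{d-1}$ of size $e^{\Omega(d)}$. Node 1 must identify this point, so
$$\Delta Tb=\Omega(d).\tag{11}$$

Next take $(y,E,F)$ from Lemma 4. Let $H_1$ be the orthogonal projection onto $E^\perp$. Split the projection onto $F^\perp$ into projections $H_2,\dots,H_m$ of rank at most $k$. This is possible because $(m-1)k\ge d-k$. Let every $g_i$ be the first coordinate vector, and let $\nu=1/(md^3)$.

Given $y$, we may generate $E^\perp$ and $F^\perp$ from the first $k$ and last $d-k$ rows of a $d\times(d-1)$ Gaussian matrix $G$ acting on $y^\perp$. Then $Hy=0$, and $mH\succeq G^\top G/\|G\|^2$ on $y^\perp$.

With probability at least $0.95$ we have $\|G\|\le3\sqrt d$, the least singular value of $G$ is $\Omega(d^{-1/2})$ [29], and $|y_1|=\Omega(d^{-1/2})$. On this event,
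$$\big\|\nu(H+\nu I)^{-1}g-y_1y\big\|=O(1/d).$$
For large $d$, any $s$ satisfying (2) therefore has $|\langle s/\|s\|,y\rangle|\ge0.9$.

Alice simulates node 1, and Bob simulates all the other nodes. Each round costs two messages and $O(\Delta b)$ bits. At the end, Alice uses $O(d)$ bits to send the point of a fixed $\frac14$-net of the sphere nearest to $s/\|s\|$. This protocol succeeds with probability at least $2/3-0.05>1/2$. Lemma 4 gives
$$T\big(\Delta Tb+d\log(2T)\big)=\Omega(dk).$$
Together with (11), this proves (a).

(b) Take $k=\lfloor d/2\rfloor$. Split the two projections into $d$ rank-one projections held by different nodes. Alice simulates the nodes that share $E^\perp$, and Bob simulates the rest. They simulate each global sum by exchanging partial sums of $O(b\log m)$ bits. The argument of (a), including (11), applies with $\log m$ in place of $\Delta$. ∎
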